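# On the Worst-Case Exchange Rate Between Redundancy, Diversity, and Trust in Resilient Distributed State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network can be protected against Byzantine attacks by redundant links, by diverse node types (colors), or by trusted nodes. We ask how much of one resource makes up for a shortage of the others, in the strong-robustness model of Mitra, Ghawash, Sundaram, and Abbas. Fix a redundancy level $\rho\ge3$ and the number of unstable modes. We show that $q$ colors and $t$ trusted nodes can secure every strongly $\rho$-robust network on at most $N$ nodes precisely when $q^{\rho-2}(q+t)$ is at least of order $N$, and that such a design can then be found in polynomial time. Our main result is that efficient algorithms cannot substantially improve on this guarantee, even for networks that need only three colors and no trusted node. For every $\varepsilon>0$, it is NP-hard to distinguish such networks from those in which raising the robustness by one requires $q^{\rho-2}(q+t)>N^{1-\varepsilon}$. In particular, without trusted nodes, $O(\sqrt N)$ colors suffice whenever any number does, yet it is NP-hard to tell whether three suffice or more than $N^{1/2-\varepsilon}$ are needed.

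## I. Introduction

In resilient distributed state estimation, every uncompromised node of a network must track a linear process, although some of its neighbors may lie. Local filtering achieves this if the network is redundant enough [2]. Building on work on consensus with trusted nodes [3] and with diverse nodes [4], Mitra, Ghawash, Sundaram, and Abbas [1] gave a graph condition that combines all three resources. A node can recover a mode of the process if its informed neighbors are numerous, or show three colors, or include a trusted node. They proved that selecting trusted nodes and allocating three colors are both NP-complete, and left approximation algorithms for future work.

That condition says that the three resources can replace one another at a single node. It does not say what the replacement costs across a network. We study two questions.

- *Given the redundancy of a network, which budgets of colors and trusted nodes are guaranteed to secure it?*
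- *If a much smaller budget happens to suffice, can an efficient designer benefit from this?*

**Contributions:** In Section III, we show that for fixed redundancy $\rho\ge3$ and a fixed number of unstable modes, the worst-case requirement on $q$ colors and $t$ trusted nodes is

$$q^{\rho-2}(q+t)=\Omega(N). \tag{1}$$

Thus diversity alone needs order $N^{1/(\rho-1)}$ colors. With substantially fewer colors, order $N/q^{\rho-2}$ nodes must be trusted. The proofs are elementary, and the design is computable in polynomial time.

In Section IV, we answer the second question in the negative. Unless P = NP, no polynomial-time algorithm can replace $N$ by $N^{1-\varepsilon}$ in (1), even when three colors and no trust are promised to suffice. Under the Exponential Time Hypothesis (ETH), the possible gain is at most a factor $2^{O((\log\log N)^2)}$. These statements concern the graph condition of [1]. If the attacked color may differ between neighborhoods, which the filter of [1] tolerates, the same hardness gap holds for the existence of any deterministic estimator.

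Diversity allocation has also been studied for routing [5], but the closest hardness results come from graph coloring. Given a graph, create a source for each vertex. For each edge, create a node that listens to its two endpoints and to a private source. Securing this network amounts to properly coloring the graph, so [6] gives polynomial inapproximability, on instances whose optimum is itself large. For 3-colorable graphs, NP-hardness for every constant number of colors was announced only recently [7]. For 2-colorable hypergraphs, the bounds we know of are polylogarithmic [8], or $2^{(\log n)^{\Omega(1)}}$ under quasi-polynomial reductions [9].

This graph reduction cannot yield our gap of $3$ versus $N^{1/2-\varepsilon}$. Indeed, a 3-colorable graph with $e$ edges can be efficiently colored with $O(e^{1/3})$ colors, by applying [10] to the vertices of degree above $e^{1/3}$ and coloring the rest greedily. Our reduction instead exploits the multi-hop, cyclic nature of the condition in [1].

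## II. Notation, Models, and Problem Formulation

**Notation:** The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ nodes. The *neighbors* of a node are its in-neighbors. Logarithms are to base 2, and implicit constants may depend on $\rho$.

**Plant and Observation Model:** The state obeys $\mathbf x[k+1]=\mathbf A\mathbf x[k]$, and node $i$ measures $\mathbf C_i\mathbf x[k]$. As in [1], $\mathbf A$ has real, distinct eigenvalues. Let $\lambda_1,\dots,\lambda_\nu$, with $\nu\ge1$, be those of modulus at least one. The *source set* $\mathcal S_j$ consists of the nodes that can detect $\lambda_j$ from their own measurements. All our lower bounds use a scalar unstable plant. There is then one source set $\mathcal S$, and the other nodes measure nothing.

**Diversity and Trust Model:** A *design* $(\Delta,\mathcal T)$ consists of a coloring $\Delta$ of $\mathcal V$ and a set $\mathcal T\subseteq\mathcal V$ of trusted nodes.

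**Adversary Model:** The nodes of an unknown set $\mathcal A\subseteq\mathcal V\setminus\mathcal T$ behave arbitrarily, and the others are *regular*. The set $\mathcal A$ is *mono-chromatic* if its members share a color. We call it *locally mono-chromatic* if, for each regular node, the adversarial neighbors of that node share a color. Neither notion bounds $|\mathcal A|$.

An *estimator* is any deterministic synchronous protocol in which a node's messages and estimates depend on its measurements and on previously received messages. It may use full knowledge of the plant, graph, and design. It *succeeds* against a class of adversarial sets if every regular node's error tends to zero, for every initial state and every attack from that class.

**Definition 1 (Strong robustness [1], [2]).** Let $r\in\mathbb N_+\cup\{\infty\}$. The graph is *strongly $(r,\Delta,\mathcal T)$-robust w.r.t. $\mathcal S$* if every non-empty $\mathcal C\subseteq\mathcal V\setminus\mathcal S$ contains a node whose neighbors outside $\mathcal C$

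1. number at least $r$, or
2. show at least three colors, or
3. include a trusted node.

It is *strongly $r$-robust w.r.t. $\mathcal S$* if the first alternative can always be met.

Equivalently, start with $\mathcal S$ active, and repeatedly activate a node whose active neighbors satisfy one of the alternatives. The graph is robust exactly when this process activates every node. If the process stalls, the inactive nodes violate the definition. If it does not, the first node of $\mathcal C$ to be activated satisfies the definition.

We say that $\mathcal G$ has *redundancy* $\rho$ if it is strongly $\rho$-robust w.r.t. every $\mathcal S_j$. A design is *$r$-feasible* if it makes $\mathcal G$ strongly $(r,\Delta,\mathcal T)$-robust w.r.t. every $\mathcal S_j$. Feasibility is checkable in polynomial time and becomes more demanding as $r$ grows. By [1], $(2f+1)$-feasibility protects against mono-chromatic adversaries with at most $f$ members per neighborhood, and $\infty$-feasibility removes that bound.

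**Problem 1 (Joint Allocation of Diversity and Trust).** Given a network of redundancy $\rho\ge3$, a target $r>\rho$, and integers $q\ge1$ and $t\ge0$, find an $r$-feasible design with at most $q$ colors and at most $t$ trusted nodes.

We prove upper bounds for $r=\infty$ and lower bounds for $r=\rho+1$, so both apply to every target. The *cost* of a design with $q$ colors and $t$ trusted nodes is

$$J_\rho(q,t)=q^{\rho-2}(q+t).$$

The following lemma links the graph conditions to estimation. Part (i) is the argument of [1, Theorems 2 and 3], and part (ii) is a standard indistinguishability argument.

**Lemma 1.**

*(i) If a design is $\infty$-feasible, some estimator succeeds against locally mono-chromatic adversaries.*

*(ii) Consider a scalar unstable plant and disjoint sets $\mathcal C,\mathcal A_1,\mathcal A_2$ with $\emptyset\ne\mathcal C\subseteq\mathcal V\setminus\mathcal S$. If all neighbors of nodes of $\mathcal C$ lie in $\mathcal C\cup\mathcal A_1\cup\mathcal A_2$, no estimator succeeds against a class containing both $\mathcal A_1$ and $\mathcal A_2$.*

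*Proof.* (i) Each regular node tracks its detectable modes with a local observer [1, Lemma 1]. For any other mode $\lambda_j$, it listens only to neighbors that precede it in a fixed activation order. If one is trusted, it takes that neighbor's estimate. Otherwise it sorts the estimates, discards the maximal single-colored run at each end, and takes a remaining one. One remains because three colors are present. It then multiplies the chosen value by $\lambda_j$.

In the second case, the chosen value is at most the top estimate, and at most the first estimate after the top run. These two senders have different colors, so one is regular. The same holds from below. In both cases, therefore, the node's absolute error is at most $|\lambda_j|$ times the largest previous absolute error of an earlier regular node. Induction along the order proves convergence.

(ii) Consider one execution with $x[0]=0$ and adversaries $\mathcal A_1$, and another with $x[0]=1$ and adversaries $\mathcal A_2$. In each round, let every adversarial node send what it sends, as a regular node, in the other execution. By induction on time, the nodes of $\mathcal C$ have the same views, and hence the same estimates, in both executions. The two states differ by $|\lambda|^k\ge1$, so the errors cannot both vanish. ∎

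## III. The Exchange Rate Between the Three Resources

### A. A Polynomial-Time Design

We color at random and repair the failures, using the methods of alteration and conditional expectations [18].

**Theorem 1.** *Fix $\rho\ge3$, and let $\mathcal G$ have redundancy $\rho$. If $J_\rho(q,t)\ge4^\rho\nu N$, then an $\infty$-feasible design with at most $q$ colors and at most $t$ trusted nodes can be found in deterministic polynomial time.*

*Proof.* For each mode, run the activation process using only the first alternative, with threshold $\rho$. Whenever a node is activated, record $\rho$ of its active neighbors. This produces at most $\nu N$ sets. It suffices to ensure that each recorded set shows three colors or contains a trusted node. If $q\ge N$, give all nodes distinct colors. Assume now that $q<N$.

Color the nodes independently and uniformly with $q_0=\lceil q/2\rceil$ colors. Call a recorded set *bad* if it shows at most two colors. A set of size $\rho$ has $2^{\rho-1}$ partitions into at most two blocks, and the coloring is constant on the blocks of a given one with probability at most $q_0^{2-\rho}$. The expected number of bad sets is therefore at most

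$$\nu N\,2^{\rho-1}(q/2)^{2-\rho}=\frac{4^\rho\nu N}{8q^{\rho-2}}\le\frac{q+t}{8}.$$

Fix the colors one node at a time without increasing the conditional expectation. Each such expectation can be computed by enumerating at most $N^\rho$ colorings per set. The resulting number of bad sets is an integer, so it is at most $t+\lfloor q/4\rfloor$.

Repair up to $t$ bad sets by trusting one member of each. From each of the at most $\lfloor q/4\rfloor$ others, choose two members, and give every chosen node a new color of its own. Those sets now show three colors. No set becomes bad, since the color classes have only been refined. At most $q_0+2\lfloor q/4\rfloor\le q$ colors are used. ∎

### B. A Matching Lower Bound

**Theorem 2.** *For all $\rho\ge3$, $q\ge1$, and $t\ge0$, there is a network of redundancy $\rho$, with a scalar plant and $N\le3(2\rho)^{\rho-1}J_\rho(q,t)$, having the following property. No design with at most $q$ colors and at most $t$ trusted nodes is $(\rho+1)$-feasible, and none admits an estimator that succeeds against mono-chromatic adversaries.*

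*Proof.* Take $\lfloor t/q\rfloor+1$ disjoint pools of $2\rho q$ sources. For every set $X$ of $\rho-1$ sources in one pool, add a private source $s_X$ and a non-source node $v_X$ with neighbors $X\cup\{s_X\}$. The network has redundancy $\rho$, and at most $(1+t/q)\cdot3(2\rho q)^{\rho-1}$ nodes, which is the stated bound.

Fix a design. From each pool, repeatedly remove mono-chromatic sets of size $\rho-1$. At most $(\rho-2)q$ nodes of the pool are left, so at least $q$ sets are removed. Over all pools, this gives more than $t$ disjoint sets $X\cup\{s_X\}$, one of which contains no trusted node. For that $X$, the set $\mathcal C=\{v_X\}$ violates Definition 1 with $r=\rho+1$. Lemma 1(ii) applies with $\mathcal A_1=X$ and $\mathcal A_2=\{s_X\}$. ∎

## IV. On the Complexity of Beating the Exchange Rate

The guarantee of Theorem 1 is the same whether or not a cheap design exists. Our main result shows that this is essentially unavoidable. Recall that ETH asserts that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$.

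**Theorem 3.** *Fix $\rho\ge3$ and $\varepsilon\in(0,1)$. Given an $N$-node network of redundancy $\rho$ with a scalar unstable plant, it is NP-hard to distinguish between the following cases.*

- ***Yes:*** *There is an $\infty$-feasible design with three colors and no trusted node.*
- ***No:*** *No design of cost at most $N^{1-\varepsilon}$ is $(\rho+1)$-feasible, and none admits an estimator that succeeds against locally mono-chromatic adversaries.*

*Under ETH, there is a constant $B=B(\rho)$ such that no polynomial-time algorithm distinguishes the two cases with $N^{1-\varepsilon}$ replaced by $N/2^{B(\log\log N)^2}$.*

The idea is the following. Say that a coloring of the cube $\{0,1\}^d$ *respects* a coordinate if points that differ in that coordinate always have different colors. Any one coordinate can be respected with two colors, but respecting all of them takes $2^d$ colors. We encode an NP-hard question in this difference, with $2^d$ a large power of the instance size. We then build a network that tests many cubes at once, using essentially no more nodes than Theorem 2 does.

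Several ingredients are borrowed. Coordinate colorings of cubes are the long code [15], and viewing $q$ colors as $\log q$ Boolean assignments underlies covering complexity [16]. The connection between Label Cover and monotone formulas appears in [14]. Simulating gates, one-way links, and feedback by threshold activation is familiar from target set selection [17].

### A. From Label Cover to a Monotone Formula

**Definition 2 (Label Cover).** An instance consists of a bipartite multigraph $(\mathcal U,E)$ with a probability distribution on $E$, an alphabet $\Sigma=\{0,\dots,|\Sigma|-1\}$, and a relation $Q_e\subseteq\Sigma^2$ for each edge. Its *value* is the maximum, over labelings $\mathcal U\to\Sigma$, of the probability that the labels of a random edge $e$ form a pair in $Q_e$.

We write $m\ge2$ for the size of the instance, an upper bound on $|\mathcal U|$, $|E|$, and $|\Sigma|$. We delete edges of probability zero. We may assume that all relations are non-empty, since otherwise the value is visibly below one. We use two published results.

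- **(F1)** For every constant $a>0$, it is NP-hard to distinguish value $1$ from value at most $(\log m)^{-a}$ [11, Corollary 1.4].
- **(F2)** There is a constant $\gamma<1$ with the following property [12], [13]. For every $\ell\ge1$, a 3-SAT formula on $n$ variables can be converted in time $n^{O(\ell)}$ into an instance of size $n^{O(\ell)}$. Its value is $1$ if the formula is satisfiable, and at most $\gamma^\ell$ otherwise.

**Lemma 2.** *Given an instance and $1\le d\le m$, one can construct in polynomial time a formula $F$ of binary AND and OR gates, with at most $8m^5$ leaves, as follows. Its variables $u_{\pi,i}$, $0\le i<d$, come in groups indexed by $\pi\in\Pi$, where $|\Pi|\le4m^3$.*

*(i) If the value is $1$, there are indices $i(\pi)$ such that $F$ is true whenever all $u_{\pi,i(\pi)}$ are true.*

*(ii) If the value is less than $1/(4d^4)$, then $F$ is false whenever each group contains a false variable.*

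*Proof.* Choose a prime $p\in[m,2m]$. For $\alpha,\beta\in\mathbb F_p$, use the hash function [19]

$$h_{\alpha,\beta}(\sigma)=\big((\alpha\sigma+\beta)\bmod p\big)\bmod d.$$

Let $\Pi=\mathcal U\times\mathbb F_p^2$, and define

$$L_{v,\sigma}=\bigwedge_{\alpha,\beta}u_{(v,\alpha,\beta),\,h_{\alpha,\beta}(\sigma)},\qquad
F=\bigwedge_{e=(v,v')\in E}\ \bigvee_{(\sigma,\sigma')\in Q_e}\big(L_{v,\sigma}\wedge L_{v',\sigma'}\big).$$

There are at most $m\cdot m^2\cdot2p^2\le8m^5$ leaves. For (i), take a labeling $(\sigma_v)$ satisfying all edges, and put $i(v,\alpha,\beta)=h_{\alpha,\beta}(\sigma_v)$.

For (ii), suppose that each group contains a false variable, and let $Y_v=\{\sigma:L_{v,\sigma}\text{ is true}\}$. For every $(\alpha,\beta)$, the image $h_{\alpha,\beta}(Y_v)$ then omits some residue modulo $d$.

Suppose $Y_v\neq\emptyset$, choose $(\alpha,\beta)$ uniformly, and let $Z_i$ count the members of $Y_v$ hashed to $i$. This is a sum of pairwise independent indicators, each with mean at least $\lfloor p/d\rfloor/p\ge1/(2d)$. Its variance is at most its mean, so Chebyshev's inequality gives

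$$\Pr(Z_i=0)\le\frac1{\mathbb E Z_i}\le\frac{2d}{|Y_v|}.$$

Since some $Z_i$ always vanishes, summing over $i$ yields $|Y_v|\le2d^2$.

If $F$ were true, every edge $e=(v,v')$ would have a pair of $Q_e$ in $Y_v\times Y_{v'}$. Independent uniform labels from these lists would then satisfy each edge with probability at least $1/(4d^4)$, a contradiction. ∎

### B. From the Formula to a Network

We now build a network $\mathcal H_d$ from the formula of Lemma 2.

**Sources:** For each $\pi\in\Pi$, there is a *cube* of sources $s_{\pi,z}$, $z\in\{0,1\}^d$. There are also *padding* sources $w_z$, $z\in\{0,1\}^d$. The vector $z$ is the *address* of these nodes. Sources have no incoming edges.

**Circuits:** For each $c\in\{0,1\}^d$, define a circuit $K_c$ with input gates $(\pi,z)$, where $\pi\in\Pi$ and $z\ne c$. Using binary gates, it first computes

$$u_{\pi,i}=\bigwedge_{z:\,z_i\ne c_i}(\pi,z) \tag{2}$$

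once for each $(\pi,i)$, and then evaluates $F$. It has $O(m^52^d)$ gates.

**Checkers:** For each $c$, and each set $R$ of $\rho-2$ padding sources containing $w_c$, we create a separate collection of non-source nodes, called the *checker* $(c,R)$. All its nodes have address $c$. It contains two nodes $g^1,g^2$ for each gate $g$ of $K_c$.

Gates are connected by *diodes*. A diode from $g$ to $g'$ has a type in $\{1,2\}$ and consists of three new nodes $b^1,b^2,o$. Each of $b^1,b^2$ is joined to $g^1$, $g^2$, and $o$. The node $o$ is also joined to both nodes of $g'$. All these edges are bidirectional. The checker is wired as follows.

1. An AND gate receives a type-1 diode from its first input and a type-2 diode from its second.
2. An OR gate receives one diode of each type from each of its inputs.
3. Every gate other than the output gate receives one *feedback* diode of each type from the output gate.
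4. Both nodes of the input gate $(\pi,z)$ receive edges from $s_{\pi,z}$ and $s_{\pi,c}$.
5. Every node of the checker receives edges from all nodes of $R$.

There are at most $2^{d(\rho-2)}$ checkers, each with at most 20 nodes per gate. Hence

$$|\mathcal H_d|=O\big(m^52^{d(\rho-1)}\big). \tag{3}$$

**Lemma 3.** *The network $\mathcal H_d$ has redundancy $\rho$. If the Label Cover instance has value $1$, then $\mathcal H_d$ has an $\infty$-feasible design with three colors and no trusted node.*

*Proof.* Call a gate active when both of its nodes are. Every checker node has $\rho-2$ padding neighbors, so under threshold $\rho$ it needs two more active neighbors. The nodes of input gates have these from the start. An active gate activates $b^1$ and $b^2$, and then $o$, in each diode leaving it. Every AND or OR gate receives at least two diodes from its inputs. Thus all gates are activated in topological order, and so are all diodes. This proves the first claim.

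For the second, take the indices $i(\pi)$ from Lemma 2(i). Give the padding sources color 3, and give $s_{\pi,z}$ color $1+z_{i(\pi)}$. For $a\in\{1,2\}$, give color $a$ to all nodes $g^a$ and $b^a$, and to the node $o$ of every type-$a$ diode. A checker node is now activated once it has active neighbors of colors 1 and 2. In particular, an active gate still activates all diodes leaving it.

Fix a checker $(c,R)$, and evaluate $K_c$ with the input $(\pi,z)$ true exactly when $z_{i(\pi)}\ne c_{i(\pi)}$. Every true input gate sees colors 1 and 2 on its cube neighbors, and is activated. By rules 1 and 2 and induction, every true gate is activated. By (2), all $u_{\pi,i(\pi)}$ are true, so the output gate is true and is activated. The feedback diodes then activate all remaining gates, and hence all remaining diodes. ∎

For the converse, the designer may use many colors and may also trust nodes inside the checkers. The different addresses ensure that some checker escapes both measures. Put $\kappa=4m^3+\rho$.

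**Lemma 4.** *Suppose the instance has value less than $1/(4d^4)$. Consider a design on $\mathcal H_d$ with at most $q$ colors and $t$ trusted nodes, where $t+\kappa q<2^d$. This design is not $(\rho+1)$-feasible, and admits no estimator that succeeds against locally mono-chromatic adversaries. Both conclusions persist in the disjoint union of $\mathcal H_d$ with any other network.*

*Proof.* We proceed in three steps.

**Step 1: Choosing a checker.** Discard the at most $t$ addresses of trusted nodes. For each $\pi$, discard those $c$ for which $s_{\pi,c}$ is the only untrusted node of its color in its cube. This removes at most $q$ addresses per cube. Finally, discard those $c$ for which $w_c$ is untrusted and its color occurs on at most $\rho-3$ untrusted padding sources. This removes at most $(\rho-3)q$ addresses.

In total at most $t+\kappa q<2^d$ addresses are discarded, so some address $c$ remains. For each $\pi$, we can choose $z(\pi)\ne c$ such that $s_{\pi,c}$ and $s_{\pi,z(\pi)}$ are untrusted and share a color. We can also choose a mono-chromatic set $R\ni w_c$ of $\rho-2$ untrusted padding sources. The checker $(c,R)$ contains no trusted node.

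**Step 2: Finding a set that violates robustness.** Evaluate $K_c$ with the inputs $(\pi,z(\pi))$ false and all other inputs true. Each $z(\pi)$ differs from $c$ in some coordinate, so by (2) each group contains a false variable. By Lemma 2(ii), the output gate is false.

Let $\mathcal C$ consist of the following nodes of the checker:

- both nodes of every false gate;
- the nodes $b^1,b^2$ of every diode leaving a false gate;
- the node $o$ of every diode from a false gate to a false gate.

This set is non-empty. We claim that

> $(\ast)$ every node of $\mathcal C$ has at most two neighbors outside $\mathcal C\cup R$, and these are untrusted and share a color.

A node $b^a\in\mathcal C$ has at most one such neighbor, the node $o$ of its diode. A node $o\in\mathcal C$ has none.

Now consider a node of a false gate $g$. Its neighbors in diodes leaving $g$ belong to $\mathcal C$. So do its neighbors in diodes arriving from false gates, which include the feedback diodes. Three cases remain.

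- If $g$ is an OR gate, both inputs are false, so there is no further neighbor outside $R$.
- If $g$ is an AND gate, at most one input is true, and it contributes a single neighbor.
- If $g$ is the input gate $(\pi,z(\pi))$, the further neighbors are $s_{\pi,c}$ and $s_{\pi,z(\pi)}$, which share a color.

All these neighbors are untrusted by Step 1, which proves $(\ast)$. Since $R$ is mono-chromatic and untrusted, each node of $\mathcal C$ has at most $\rho$ neighbors outside $\mathcal C$, with at most two colors and none trusted. The design is therefore not $(\rho+1)$-feasible.

**Step 3: Ruling out all estimators.** Let $\mathcal A_1=R$. Let $\mathcal A_2$ consist of the nodes of the checker outside $\mathcal C$, together with $s_{\pi,c}$ and $s_{\pi,z(\pi)}$ for all $\pi$. These sets are disjoint and untrusted, and together they contain all neighbors of $\mathcal C$ outside $\mathcal C$.

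The set $\mathcal A_1$ is mono-chromatic. To see that $\mathcal A_2$ is locally mono-chromatic, consider a node outside it. A node of $\mathcal C$ is covered by $(\ast)$, and a source has no neighbors. A node of another checker has neighbors in at most one cube, and the two members of $\mathcal A_2$ in that cube share a color. Lemma 1(ii) now applies.

None of these steps is affected by adding a disjoint network. ∎

### C. Combining All Scales

A single $\mathcal H_d$ is tuned to one number of colors. To exclude all cheap pairs $(q,t)$ at once, we take copies at every scale.

*Proof of Theorem 3.* Given an instance and an integer $1\le D\le m$, let $\mathcal G$ be the disjoint union, over $d=1,\dots,D$, of $2^{(D-d)(\rho-1)}$ copies of $\mathcal H_d$. Put $P=2^{D(\rho-1)}$. By (3),

$$2^D\le N=O(m^6P),$$

and $\mathcal G$ can be built in time polynomial in $m$ and $P$. By Lemma 3, it has redundancy $\rho$, and it is a Yes instance if the value is $1$.

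Suppose the value is less than $1/(4D^4)$. Consider a design with $q$ colors and $t$ trusted nodes that is $(\rho+1)$-feasible, or that admits an estimator succeeding against locally mono-chromatic adversaries.

**Case 1: $2\kappa q>2^D$.** Then $J_\rho(q,t)\ge q^{\rho-1}>P/(2\kappa)^{\rho-1}$.

**Case 2: $2\kappa q\le2^D$.** Choose $d\le D$ with $2\kappa q\le2^d<4\kappa q$. By Lemma 4, every copy of $\mathcal H_d$ contains at least $2^d-\kappa q\ge2^{d-1}$ trusted nodes. Hence

$$t\ge2^{(D-d)(\rho-1)}\,2^{d-1}=\frac{P}{2\cdot2^{d(\rho-2)}}>\frac{P}{2(4\kappa q)^{\rho-2}},$$

and so $J_\rho(q,t)\ge q^{\rho-2}t>P/\big(2(4\kappa)^{\rho-2}\big)$.

In both cases $J_\rho(q,t)>P/(4\kappa)^{\rho-1}$. Since $\kappa=O(m^3)$ and $N=O(m^6P)$, it follows for all sufficiently large $m$ that

$$J_\rho(q,t)>\frac{N}{m^{3\rho+4}}. \tag{4}$$

For NP-hardness, apply (F1) with $a=5$, and take $D=\lceil(3\rho+4)\varepsilon^{-1}\log m\rceil$. For large $m$, we have $D\le m$ and $(\log m)^{-5}<1/(4D^4)$. Since $P$ is polynomial in $m$, the reduction takes polynomial time. Finally, $m^{3\rho+4}\le2^{\varepsilon D}\le N^\varepsilon$, so (4) gives the No case.

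For the ETH statement, start from a 3-SAT formula on $n$ variables and take $D=\lceil\sqrt n\rceil$. Apply (F2) with $\ell=O(\log n)$ chosen so that $\gamma^\ell<1/(4D^4)$. We may take $D\le m=2^{O(\log^2n)}$. The size and construction time of $\mathcal G$ are then $2^{O(\sqrt n)}$. Moreover, $\log\log N\ge\frac12\log n$, so $m^{3\rho+4}\le2^{B(\log\log N)^2}$ for some $B=B(\rho)$. By (4), a polynomial-time distinguisher would solve 3-SAT in time $2^{O(\sqrt n)}$, contradicting ETH. ∎

We finish by determining the approximability exponent for the diversity allocation problem of [1], which has no trusted nodes and assumes nothing about redundancy.

**Corollary 1.** *Let $\mathcal T=\emptyset$, and fix $r\in\{4,5,\dots\}\cup\{\infty\}$ and $\varepsilon\in(0,1/2)$. If any $r$-feasible coloring exists, one with at most $\lceil8\sqrt{\nu N}\rceil$ colors can be found in polynomial time. Unless P = NP, no polynomial-time algorithm always finds one with at most $N^{1/2-\varepsilon}$ colors for large $N$, even when $\nu=1$ and three colors suffice.*

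*Proof.* Without trust, both remaining alternatives in Definition 1 require at least three outside neighbors. So if an $r$-feasible coloring exists, the network has redundancy 3, and Theorem 1 applies with $t=0$.

An $r$-feasible coloring with at most $N^{1/2-\varepsilon}$ colors is a 4-feasible design of cost at most $N^{1-2\varepsilon}$. Since feasibility is efficiently checkable, an algorithm finding one would distinguish the two cases of Theorem 3 for $\rho=3$. ∎

**Remark 1 (Undirected Networks).** The only one-way edges of $\mathcal G$ leave sources, and edges entering sources play no role in Definition 1. We may therefore make every edge bidirectional and join all sources by a path. The statements about feasibility in Theorem 3 and Corollary 1 thus hold for connected undirected networks as well.

## V. Conclusion

For fixed redundancy $\rho\ge3$ and a fixed number of unstable modes, the quantity $q^{\rho-2}(q+t)$ governs the worst-case trade-off between diversity and trust. Unless P = NP, it also governs what efficient algorithms can guarantee, up to a factor $N^\varepsilon$, on networks that need only three colors. Better guarantees must therefore rely on further structure in the network.

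Two questions remain. We have not determined the optimal dependence on a growing number of unstable modes. We also do not know whether the estimator-independent part of Theorem 3 holds when the adversary is confined to one color throughout the network.

## References

[1] A. Mitra, F. Ghawash, S. Sundaram, and W. Abbas, "On the impacts of redundancy, diversity, and trust in resilient distributed state estimation," arXiv:2001.07056, 2020.

[2] A. Mitra and S. Sundaram, "Byzantine-resilient distributed observers for LTI systems," *Automatica*, vol. 108, 2019.

[3] W. Abbas, A. Laszka, and X. Koutsoukos, "Improving network connectivity and robustness using trusted nodes with application to resilient consensus," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 4, 2018.

[4] F. Ghawash and W. Abbas, "Leveraging diversity for achieving resilient consensus in sparse networks," arXiv:1907.10742, 2019.

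[5] A. Newell, D. Obenshain, T. Tantillo, C. Nita-Rotaru, and Y. Amir, "Increasing network resiliency by optimally assigning diverse variants to routing nodes," *IEEE Trans. Dependable Secure Comput.*, vol. 12, no. 6, 2015.

[6] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory Comput.*, vol. 3, 2007.

[7] OpenAI, "Hardness of finding large independent sets in three-colorable graphs," preprint, github.com/openai/math, 2026.

[8] A. Bhangale, Krishna Priya KM, and S. Rubin-Toles, "Hardness of coloring 2-colorable 3-uniform hypergraphs with $\log^{\Omega(1)}n$ colors," arXiv:2610.37869, 2026.

[9] S. Khot and R. Saket, "Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors," *SIAM J. Comput.*, vol. 46, no. 1, 2017.

[10] A. Wigderson, "Improving the performance guarantee for approximate graph coloring," *J. ACM*, vol. 30, no. 4, 1983.

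[11] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014. Numbering as in arXiv:1305.1979.

[12] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, no. 3, 1998.

[13] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, no. 3, 1998.

[14] I. Dinur and S. Safra, "On the hardness of approximating label-cover," *Inform. Process. Lett.*, vol. 89, no. 5, 2004.

[15] M. Bellare, O. Goldreich, and M. Sudan, "Free bits, PCPs, and nonapproximability: towards tight results," *SIAM J. Comput.*, vol. 27, no. 3, 1998.

[16] V. Guruswami, J. Håstad, and M. Sudan, "Hardness of approximate hypergraph coloring," *SIAM J. Comput.*, vol. 31, no. 6, 2002.

[17] N. Chen, "On the approximability of influence in social networks," *SIAM J. Discrete Math.*, vol. 23, no. 3, 2009.

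[18] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[19] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," *J. Comput. Syst. Sci.*, vol. 18, no. 2, 1979.
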